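\documentclass[11pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textnormal{(\roman{enumi})}}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\Hcal}{{\mathcal H}}
\newcommand{\Mcal}{{\mathcal M}}
\newcommand{\Pcal}{{\mathcal P}}
\newcommand{\Qcal}{{\mathcal Q}}
\newcommand{\Ucal}{{\mathcal U}}
\newcommand{\Xcal}{{\mathcal X}}
\newcommand{\MCC}{{\mathsf{MCC}}}

\begin{document}

\title{Minimal complete classes for moment hypotheses\\ can depend on the axioms of set theory}
\author{Claude}
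\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hypothesis has a minimal complete class of e-variables when every e-variable is dominated by an admissible one. Larsson, Ramdas and Ruf proved this property for several families of hypotheses generated by constraints. We show how far such results can go. For finitely many constraints, and for one-sided sub-$\psi$ distributions, the property always holds, as they conjectured. For countably many constraints it can be independent of the usual axioms of mathematics (ZFC), provided these are consistent. We construct a computable sequence of polynomial moment inequalities on $[0,1]$ whose Borel e-variables have a minimal complete class if and only if some real number is not constructible. The class therefore exists if the continuum hypothesis fails, and does not exist under G\"odel's axiom $V=L$. For another computable sequence, existence is equivalent to analytic determinacy, which has large cardinal strength. Both examples come from our main theorem: the sequences of polynomial constraints on $[0,1]$ that admit a minimal complete class form a $\bm\Pi^1_4$-complete set. Hence no necessary and sufficient condition lies lower in the projective hierarchy than the definition. The examples also apply to tests at any level up to $1/3$.
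\end{abstract}

\section{Introduction}

Let $\Pcal$ be a null hypothesis, that is, a set of probability measures on a measurable space $\Xcal$. An \emph{e-variable} for $\Pcal$ is a measurable function $h\colon\Xcal\to[0,\infty]$ such that
\[
\int_\Xcal h\,d\mu\le 1\quad\text{for all }\mu\in\Pcal.
\]
Large values of $h$ count against the null, so one would like to make $h$ as large as this requirement permits. An e-variable is \emph{admissible} if it cannot be increased, except on a set that is null under every member of $\Pcal$. If every e-variable is dominated by an admissible one, then the admissible e-variables form a \emph{minimal complete class}, in the terminology of \citet{Wald}. A statistician can then discard all other e-variables, and can discard nothing more.

\citet{LRR} study hypotheses generated by constraints of the form $\int g\,d\mu\le0$. They represent the e-variables for an arbitrary set of constraints, and they obtain minimal complete classes in four situations: finitely many constraints that satisfy a constraint qualification, one-sided sub-$\psi$ distributions for suitable cumulant generating functions $\psi$, invariance under a compact group, and hypotheses with a reference measure. They conjecture that the side conditions in the first two cases can be dropped, and they give a hypothesis that has no minimal complete class. Since their representation theorem covers every constraint set, one may hope for an equally general theorem that says which constraint sets have a minimal complete class.

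We show that no such theorem can simplify the definition, even for one observation in $[0,1]$ and countably many polynomial constraints. Written out, the definition has four alternating quantifiers: for every e-variable there is a majorant such that, for every proposed improvement of it, there is a null distribution under which the improvement is invalid. Our main result is that all four are needed. Every statement with this quantifier pattern over the real numbers is equivalent to the existence of a minimal complete class for some sequence of moment inequalities, and the sequence can be computed from the statement.

Such statements are not all decided by ZFC. We obtain one computable list of moment inequalities that has a minimal complete class if the continuum hypothesis fails, and has none if $V=L$. A second list behaves in the opposite way. For a third, existence follows from a measurable cardinal and implies the consistency of ZFC. These hypotheses are built for the purpose, but they are regular in the usual senses. They are convex and weakly compact, and their e-variables are Borel functions bounded by $3$ outside a negligible set.

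The closest earlier work on complete classes of e-variables, besides \citet{LRR}, is due to Clerico. \citet{Cle24} treats finitely many regular constraints. \citet{Cle26} obtains a minimal complete class, even of e-processes, for finite-dimensional constraints on a standard Borel space. The counterexamples of \citet[Proposition~2]{Cle24} and \citet[Example~6.4]{LRR} use the uniform distribution to keep an e-variable from being raised at all points at once, although it can be raised at individual points. We borrow this idea. Those examples show that existence can fail, whereas we determine the exact complexity of the boundary between existence and failure.

Independence phenomena are known in neighboring subjects. \citet{BD} give a learning problem whose learnability is independent of ZFC. Their argument relies on functions that cannot be Borel, as \citet{Hart} points out, while all our procedures are Borel. Closer in spirit is \citet{Fin}, who gives automata for which it is independent of ZFC whether the accepted language is a Borel set. Our approach of excluding simple criteria through projective completeness is the one used by \citet{TV} for Borel colorings, at the second level of the hierarchy. Maximal independent sets in Borel graphs are linked to large cardinals by \citet{HS}, in a setting without the full axiom of choice.

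\paragraph{Paper outline.}
Section~\ref{S_main} states the main result, Theorem~\ref{T_main}, and deduces the three examples. Section~\ref{S_positive} confirms the conjecture of \citet{LRR} by a short compactness argument. The proof of the main result occupies the next three sections. Section~\ref{S_poset} encodes a quantified statement as a question about maximal elements, Section~\ref{S_realize} turns this question into a moment hypothesis, and Section~\ref{S_complexity} checks computability and proves the matching upper bound. Section~\ref{S_tests} treats tests and optimal e-variables, and Section~\ref{S_summary} lists open problems. The set theory we use is collected in Appendix~\ref{S_dst}, as facts (D1)--(D7).

\paragraph{Notation.}
We write $\N=\{1,2,\ldots\}$ and $C=\{0,1\}^\N$. Outside Section~\ref{S_positive}, sample spaces are compact metric spaces with their Borel $\sigma$-algebras, and the set $\Mcal_1(\Xcal)$ of probability measures carries the weak topology. A measurable set is $\Pcal$-negligible if it is null under every $\mu\in\Pcal$. A property holds quasi-surely (q.s.) if it holds outside such a set, and domination of e-variables always means q.s.\ domination. The projective classes are denoted by $\bm\Sigma^1_n,\bm\Pi^1_n$, and their parameter-free versions by $\Sigma^1_n,\Pi^1_n$.

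\section{Hypotheses generated by moment constraints}\label{S_main}

A set of e-variables is a \emph{complete class} if every e-variable is dominated by one of its members. By \citet[Lemma~6.2]{LRR}, a minimal complete class exists exactly when every e-variable is dominated by an admissible one. We use this formulation throughout.

\begin{definition}
The \emph{moment hypothesis} generated by a sequence $\Phi=(g_n)_{n\in\N}$ of polynomials with integer coefficients is
\[
\Pcal(\Phi)=\left\{\mu\in\Mcal_1([0,1])\colon\int g_n\,d\mu\le0\text{ for all }n\in\N\right\}.
\]
We let $\MCC\subset\Z[x]^\N$ be the set of those $\Phi$ for which $\Pcal(\Phi)$ has a minimal complete class of (Borel) e-variables.
\end{definition}

The space $\Z[x]^\N$ is Polish under the product of the discrete topologies. A subset of it is \emph{$\bm\Pi^1_4$-complete} if it is $\bm\Pi^1_4$ and every $\bm\Pi^1_4$ subset of $C$ is its preimage under a continuous map. A map $r\mapsto\Phi_r$ on $C$ is \emph{computable} if a single algorithm, with access to the digits of $r$, prints the terms of $\Phi_r$ in order.

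\begin{theorem}\label{T_main}
\begin{enumerate}
\item For every $\Pi^1_4$ set $B\subset C$ there is a computable map $r\mapsto\Phi_r$ such that
\[
r\in B\quad\Longleftrightarrow\quad\Phi_r\in\MCC.
\]
Each $\Pcal(\Phi_r)$ is nonempty, and its e-variables are q.s.\ bounded by $3$.
\item The set $\MCC$ is $\bm\Pi^1_4$-complete. In particular, it is not $\bm\Sigma^1_4$.
\end{enumerate}
\end{theorem}

Part~(ii) excludes every criterion of the form ``there is a real parameter with a certain $\bm\Pi^1_3$ property''. The parameter could describe a reference measure, a compact set, or a Borel family of functions. Since $\bm\Sigma^1_4$ is closed under countable unions, no countable list of sufficient conditions of this form covers all of $\MCC$.

The proof of part~(i) turns a formula defining $B$ into an algorithm, and establishes the equivalence in ZFC. This gives the following examples. Here $L$ denotes G\"odel's constructible universe.

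\begin{corollary}\label{C_examples}
There are computable sequences $\Phi^1,\Phi^2,\Phi^3$ of integer polynomials for which the following are theorems of ZFC.
\begin{enumerate}
\item $\Pcal(\Phi^1)$ has a minimal complete class if and only if some real number is not in $L$.
\item $\Pcal(\Phi^2)$ has a minimal complete class if and only if every real number is in $L$.
\item $\Pcal(\Phi^3)$ has a minimal complete class if and only if every analytic game on $\N$ is determined.
\end{enumerate}
Thus exactly one of $\Pcal(\Phi^1)$ and $\Pcal(\Phi^2)$ has a minimal complete class. If ZFC is consistent, it does not decide which.
\end{corollary}

\begin{proof}
Given a $\Pi^1_4$ sentence, let $B$ be the set of $r\in C$ for which it holds, and apply Theorem~\ref{T_main}(i) at $r=(0,0,\ldots)$. It therefore suffices to check that the three right-hand sides are $\Pi^1_4$. The set $C\cap L$ is $\Sigma^1_2$ by (D6), so the first is $\Sigma^1_3$ and the second is $\Pi^1_3$. The third says that for every code of an analytic payoff set there is a strategy that wins for one of the two players. Winning for the first player is a $\Pi^1_2$ property of the code and the strategy, and winning for the second is $\Pi^1_1$. So this sentence is $\Pi^1_4$ too.

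If $V=L$, every real is in $L$. If the continuum hypothesis fails, some real is not, because $L$ contains at most $\aleph_1$ reals. Both assumptions are consistent relative to ZFC by (D6).
\end{proof}

\begin{remark}
This independence is different in kind from that of G\"odel's incompleteness theorem. Forcing changes neither the arithmetic of the integers nor the polynomials that an algorithm prints. Nevertheless, adding one Cohen real to $L$ creates a minimal complete class for $\Phi^1$ and destroys the one for $\Phi^2$. By (D7), a minimal complete class for $\Phi^3$ exists if there is a measurable cardinal, and its existence implies that ZFC is consistent.
\end{remark}

\section{Finitely generated and sub-$\psi$ hypotheses}\label{S_positive}

We first show that infinitely many constraints are needed in Theorem~\ref{T_main}. In this section $\Xcal$ is any measurable space. Finitely many real measurable functions $g_1,\ldots,g_d$ generate the hypothesis of all $\mu$ under which each $g_i$ is integrable with nonpositive mean. Next, let $\psi\ge0$ be a closed convex function with $\psi(0)=0$, whose effective domain is an interval with endpoints $0$ and $\lambda_{\max}\in(0,\infty]$. The one-sided sub-$\psi$ hypothesis consists of all $\mu$ with $\int e^{\lambda x}\mu(dx)\le e^{\psi(\lambda)}$ for all $\lambda$ in this domain. Its sample space is the effective domain of the convex conjugate $\psi^*$.

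\begin{theorem}\label{T_positive}
Every finitely generated hypothesis and every one-sided sub-$\psi$ hypothesis has a minimal complete class.
\end{theorem}

This is the conjecture in \citet[Section~6]{LRR}. For finitely many constraints on a standard Borel space, see also \citet{Cle26}.

\begin{proof}
In both cases \citet{LRR} provide a complete class $\{h_\pi\colon\pi\in J\}$, where $J$ is compact and metrizable and $\pi\mapsto h_\pi(x)$ is continuous for each $x$. In the first case, $h_\pi=(1+\sum_i\pi_ig_i)^+$ and $J$ is a compact subset of $\R^d_+$ (their Theorem~3.1 and Lemmas~3.2 and~7.2). In the second, $h_\pi(x)=\int e^{\lambda x-\psi(\lambda)}\pi(d\lambda)$ and $J=\Mcal_1([0,\lambda_{\max}])$, with the integrand extended continuously to $\lambda_{\max}$ (their Theorem~4.3).

For an e-variable $h$, let $J(h)=\{\pi\in J\colon h\le h_\pi\text{ q.s.}\}$. This set is nonempty. It is also closed, because $J$ is metrizable and a countable union of negligible sets is negligible. If a family of e-variables is totally ordered by domination, the corresponding compact sets $J(h)$ are nested and so have a common point $\pi$. Then $h_\pi$ dominates the whole family. Zorn's lemma, applied to e-variables modulo q.s.\ equality, gives an admissible e-variable above any given one.
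\end{proof}

In particular, every finite initial segment of the sequences in Corollary~\ref{C_examples} generates a hypothesis with a minimal complete class.

\section{A maximal element problem}\label{S_poset}

Fix a set $S\subset C^3$. We say that $b\in C$ \emph{solves} $a\in C$ if $(a,b,c)\in S$ for every $c\in C$, and we call $a$ \emph{solvable} if some $b$ solves it. Our aim is to express the statement that every $a$ is solvable through a system of linear inequalities.

Split the digits of a point $p\in C$ computably into countably many infinite blocks, and read the blocks as elements
\[
a(p),\qquad(e_n(p))_{n\ge1},\qquad(b_n(p))_{n\ge0},\qquad(c_m(p))_{m\ge1},\qquad d(p)
\]
of $C$. Let $k(p)\in\N$ be the position of the first digit $1$ in $d(p)$, with $k(p)=1$ if there is none. The block $d(p)$ has no other use. Consequently,
\begin{equation}\label{eq_free}
\text{any prescribed values of $a,(e_n)_{n\ge1},(b_n),(c_m),k$ are taken by uncountably many $p$.}
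\end{equation}
Put $e_0(p)=p$ and $E(p)=\{e_n(p)\colon n\ge0\}$. Informally, $p$ poses the problem $a(p)$, lists the points in $E(p)$, proposes solutions $b_n(p)$ to their problems, and carries challenges $c_m(p)$ to the solutions proposed by other points.

Write $p\to q$ if
\begin{equation}\label{eq_arrow}
q\notin E(p)\quad\text{and}\quad\bigl(a(e_n(p)),\,b_n(p),\,c_m(q)\bigr)\in S\text{ for all }n\ge0,\ m\ge1.
\end{equation}
In particular, $p\to q$ implies $p\ne q$. Let $\Ucal$ be the set of functions $u\colon C\to[0,1]$ such that $\{u>0\}$ is countable and
\begin{equation}\label{eq_U}
u(p)+\frac{u(q)}{k(q)}\le1\quad\text{whenever }p\to q.
\end{equation}
We order $\Ucal$ pointwise. The inequality in \eqref{eq_U} is automatic if $u(p)=0$ or $u(q)=0$, so $\Ucal$ contains the indicator of every singleton.

\begin{theorem}\label{T_poset}
\begin{enumerate}
\item If every $a\in C$ is solvable, then every element of $\Ucal$ lies below a maximal element.
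\item If $a(p_0)$ is not solvable and $k(p_0)=1$, then no $u\in\Ucal$ with $u(p_0)=1$ is maximal.
\end{enumerate}
\end{theorem}

\begin{proof}
Call $p$ \emph{sound} if $b_n(p)$ solves $a(e_n(p))$ for every $n\ge0$. A sound point $p$ satisfies $p\to q$ for all $q\notin E(p)$.

(i): Call $u\in\Ucal$ \emph{confined} if there is one countable set outside of which all majorants of $u$ in $\Ucal$ vanish. The pointwise supremum of a chain of such majorants also vanishes outside that set. It satisfies \eqref{eq_U}, since each inequality involves only two coordinates. By Zorn's lemma, a confined element therefore lies below a maximal one. It remains to find a confined majorant of an element $u$ that is not confined.

Let $D=\{u>0\}$ and $E=\bigcup_{p\in D}E(p)$. The set $E$ is countable and contains $D$. Since $u$ is not confined, there are $u'\ge u$ in $\Ucal$ and $q\notin E$ with $u'(q)>0$. Applying \eqref{eq_U} to $u'$ gives
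\[
\ell:=\sup\{u(p)\colon p\to q\}\le1-\frac{u'(q)}{k(q)}<1,
\]
where $\sup\emptyset=0$. By \eqref{eq_free} there is a sound point $q'\notin E$ such that
\[
E(q')\supset D,\qquad c_m(q')=c_m(q)\text{ for all }m,\qquad k(q')\ge\frac1{1-\ell}.
\]
Indeed, we first prescribe $a(q')$ and the $e_n(q')$ for $n\ge1$, and then use solvability to prescribe the $b_n(q')$.

We claim that $u''=u+\bm1_{\{q'\}}$ belongs to $\Ucal$. Only the inequalities that involve $q'$ and some $p\in D$ need checking. The relation $q'\to p$ fails, because $D\subset E(q')$. If $p\to q'$, then also $p\to q$, because $q\notin E(p)$ and $q$ has the same challenges as $q'$. In that case $u(p)+1/k(q')\le\ell+(1-\ell)=1$. This proves the claim.

Since $q'$ is sound and $u''(q')=1$, condition \eqref{eq_U} forces every majorant of $u''$ to vanish outside $E(q')$. Thus $u''$ is confined.

(ii): Let $u\in\Ucal$ satisfy $u(p_0)=1$, and put $D=\{u>0\}$. If $p$ is sound, then $p_0\notin E(p)$, since $a(p_0)$ is not solvable. Hence $p\to p_0$, and \eqref{eq_U} gives $u(p)=0$. So no point of $D$ is sound. For each $p\in D$ we can therefore choose $c^p\in C$ such that $(a(e_n(p)),b_n(p),c^p)\notin S$ for some $n$.

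By \eqref{eq_free} there is $q\notin D$ with $E(q)\supset D$ whose challenges $c_m(q)$ include all the $c^p$, $p\in D$. Then neither $p\to q$ nor $q\to p$ holds for any $p\in D$. It follows that $u+\bm1_{\{q\}}\in\Ucal$, so $u$ is not maximal.
\end{proof}

\section{Realization by polynomial constraints}\label{S_realize}

From now on $S$ is analytic. We transfer Theorem~\ref{T_poset} to a moment hypothesis.

\begin{theorem}\label{T_realize}
For every analytic $S\subset C^3$ there is $\Phi\in\Z[x]^\N$ such that $\Phi\in\MCC$ if and only if every $a\in C$ is solvable. Moreover, $\Pcal(\Phi)$ is nonempty and its e-variables are q.s.\ bounded by $3$.
\end{theorem}

The following standard observation reduces the task to finding a suitable compact set of measures.

\begin{lemma}\label{L_hull}
Let $K\subset\Mcal_1([0,1])$ be nonempty and compact, and let $\Phi$ enumerate the integer polynomials $g$ with $\max_{\kappa\in K}\int g\,d\kappa<0$. Then $K\subset\Pcal(\Phi)$, and these two hypotheses have the same e-variables and the same negligible sets.
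\end{lemma}

\begin{proof}
Let $M$ be the set of mixtures $\int_K\kappa\,\rho(d\kappa)$ with $\rho\in\Mcal_1(K)$. It is convex and compact, and $K\subset M\subset\Pcal(\Phi)$. If $\mu\notin M$ is a probability measure, the Hahn--Banach theorem gives a continuous $f$ with $\max_{\kappa\in M}\int f\,d\kappa<0<\int f\,d\mu$. Approximating $f$ uniformly by a rational polynomial and clearing denominators, we obtain a term of $\Phi$ that $\mu$ violates. Hence $\Pcal(\Phi)=M$. The claims follow because the integral of a nonnegative Borel function under a mixture is the mixture of its integrals.
\end{proof}

We begin with a set of measures that describes $\Ucal$ but is not compact. Let $X=C\sqcup\{o\}$, where $o$ is an isolated point. Let $\Hcal\subset\Mcal_1(X)$ consist of the nonatomic distributions on $C$ and the distributions
\begin{equation}\label{eq_three}
\frac{k\delta_o+k\delta_p+\delta_q}{2k+1},\qquad p\to q,\quad k=k(q).
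\end{equation}
The first family will enforce countable support, and the second will enforce \eqref{eq_U}. The relation $\to$ is analytic, and hence so is $\Hcal$.

Fix a continuous surjection $\xi\mapsto\nu^\xi$ from $C$ onto $\Mcal_1(X)$ as follows. Read $\xi$ as a sequence of binary expansions. These give the mass of $o$ and, for each finite string, the conditional probability that the next digit is $1$. By (D2), the set $\{\xi\colon\nu^\xi\in\Hcal\}$ is the projection of a $G_\delta$ subset $G$ of $\Theta=C\times C$. Writing $\nu_\theta=\nu^\xi$ for $\theta=(\xi,\zeta)$, we have
\begin{equation}\label{eq_G}
\Hcal=\{\nu_\theta\colon\theta\in G\},\qquad\Theta\setminus G=\bigcup_{j\in\N}F_j,\qquad F_j\text{ closed}.
\end{equation}
Note that $G$ is nonempty.

Passing to the closure of $\Hcal$ would destroy the construction, since the nonatomic distributions are dense in $\Mcal_1(C)$. Instead we add each $\theta\in\Theta$ to the sample space as a switch. The constraint coming from $\nu_\theta$ will be fully in force when the e-variable is as large as possible at $\theta$. If exactly the switches in $G$ are on, we recover $\Ucal$. However, a minimal complete class must also account for the e-variables that set the switches in other ways. For these we provide auxiliary points that absorb all remaining slack.

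Take a new point $z$ and define
\[
Y=X\sqcup\Theta,\qquad T=\Theta\sqcup\{z\},\qquad A=Y\times T\times\N,\qquad Z=Y\sqcup A\sqcup\{z\}.
\]
Each of $Y$ and $Y\times T$ is a finite disjoint union of points and copies of $C$, so each embeds computably in $[2/3,1]$. Place $Y$ in $[2/3,1]$, place $Y\times T\times\{n\}$ in $3^{-n}[2/3,1]$ by scaling, and place $z$ at $0$. This identifies $Z$ with a compact subset of $[0,1]$.

Put $\beta_y=\delta_o+\delta_y$ for $y\in Y$, and $\beta_z=\delta_z$. Let $K$ consist of the following measures, each divided by its total mass:
\begin{align*}
&\beta_y,&&y\in Y\cup\{z\},\tag{K1}\\
&\nu_\theta+\beta_\theta,&&\theta\in\Theta,\tag{K2}\\
&\delta_s+j\delta_z,&&j\in\N,\ s\in F_j\cup(Y\times F_j\times\N),\tag{K3}\\
&\delta_{(y,t,n)}+n\beta_t,&&(y,t,n)\in A,\tag{K4}\\
&\delta_{(y,t,n)}+\beta_y,&&(y,t,n)\in A,\tag{K5}\\
&\delta_z+\beta_y,&&y\in Y.\tag{K6}
\end{align*}

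\begin{lemma}\label{L_compact}
The set $K$ is compact, for any choice of closed sets $F_j\subset\Theta$.
\end{lemma}

\begin{proof}
With the integer indices $j,n$ held fixed, each family is a continuous image of a compact set. Moreover, in the Wasserstein distance $W_1$,
\begin{equation}\label{eq_tail}
\text{a member of $K$ with $j>N$ or $n>N$ is within $1/N$ of a member of (K1) or (K6).}
\end{equation}
Indeed, after normalization, a measure in (K3) is within $1/(j+1)$ of $\delta_z$, and within $3^{-n}$ of $\delta_z$ if $s=(y,t,n)$. A measure in (K4) is within $1/(n+1)$ of the normalized $\beta_t$. A measure in (K5) is within $3^{-n}$ of the normalized $\delta_z+\beta_y$. Since (K1) and (K6) are compact families, every sequence in $K$ has a subsequence that converges in $K$.
\end{proof}

Let $\Phi$ be the sequence given by Lemma~\ref{L_hull}. The complement of $Z$ is $\Pcal(\Phi)$-negligible, and every point of $Z$ is an atom of some member of $K$. So ``quasi-surely'' means ``everywhere on $Z$'', and e-variables are finite on $Z$.

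Call a Borel function $v\colon Z\to[-1,\infty)$ \emph{feasible} if $1+v$ is an e-variable. Admissible e-variables correspond to maximal feasible functions. Define
\[
\tau=-v(o),\qquad\sigma(y)=\tau-v(y)\text{ for }y\in Y,\qquad\sigma(z)=-v(z),
\]
so that $\sigma(y)=-\int v\,d\beta_y$ for all $y\in Y\cup\{z\}$. Then $v$ is feasible if and only if
\begin{align}
\sigma(y)&\ge0,&&y\in Y\cup\{z\},\label{f1}\\
\textstyle\int v\,d\nu_\theta&\le\sigma(\theta),&&\theta\in\Theta,\label{f2}\\
v(s)&\le j\sigma(z),&&j\in\N,\ s\in F_j\cup(Y\times F_j\times\N),\label{f3}\\
v(y,t,n)&\le n\sigma(t),&&(y,t,n)\in A,\label{f4}\\
v(y,t,n)&\le\sigma(y),&&(y,t,n)\in A.\label{f5}
\end{align}
The inequalities from (K6) follow from \eqref{f1}. Since $\sigma(o)=2\tau$, a feasible $v$ has $\tau\in[0,1]$. It follows that $v\le1$ on $Y$, that $0\le\sigma\le2$, and that $v\le2$ on $Z$.

We call a feasible $v$ \emph{tight} if $\sigma=0$ on $G\cup\{z\}$. The next two lemmas treat the two kinds of feasible functions.

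\begin{lemma}\label{L_slack}
Every feasible function that is not tight lies below a maximal feasible function.
\end{lemma}

\begin{proof}
Let $v$ be feasible with $\sigma(t_0)>0$ for some $t_0\in G\cup\{z\}$, and choose an integer $N\ge2/\sigma(t_0)$. We increase $v$ in three steps.

First, define $v_1$ by replacing $v(y,t_0,N)$ with $\sigma(y)$ for every $y\in Y$. Then $v_1\ge v$ by \eqref{f5}, and $\sigma$ is unchanged. Condition \eqref{f3} does not involve the modified points, since $t_0$ lies in no $F_j$. Condition \eqref{f4} holds because $\sigma(y)\le2\le N\sigma(t_0)$. So $v_1$ is feasible. If $w\ge v_1$ is feasible, then for all $y\in Y$,
\[
0\ge w(y,t_0,N)+w(o)+w(y)\ge v_1(y,t_0,N)+v_1(o)+v_1(y)=0.
\]
Thus every feasible majorant of $v_1$ agrees with $v_1$ on $Y$.

Second, define $v_2$ by raising the single value $v_1(z)$ as far as feasibility permits. There is a largest permitted value, because every constraint is a closed condition on this value and \eqref{f1} bounds it by $0$. Let $\sigma_2$ be the function $\sigma$ associated with $v_2$.

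Third, let $v_3=v_2$ on $Y\cup\{z\}$, and on $A$ put
\[
v_3(y,t,n)=\min\Bigl\{\sigma_2(y),\ n\sigma_2(t),\ \inf\{j\sigma_2(z)\colon t\in F_j\}\Bigr\},
\]
where $\inf\emptyset=\infty$. This function is Borel. Its values on $A$ are the largest that \eqref{f3}--\eqref{f5} allow, and no other constraint involves $A$. Hence $v_3$ is feasible and $v_3\ge v_2$.

Now let $w\ge v_3$ be feasible. By the first step, $w=v_3$ on $Y$. The function equal to $w$ at $z$ and to $v_1$ elsewhere lies below $w$, so it is feasible. The second step then gives $w(z)=v_3(z)$. Therefore the function $\sigma$ associated with $w$ is $\sigma_2$, and \eqref{f3}--\eqref{f5} give $w\le v_3$ on $A$. So $v_3$ is maximal.
\end{proof}

For $\tau\in[0,1]$ and $u\in\Ucal$, extend $u$ by zero from $C\subset X$ to all of $Z$, and set
\[
v_{\tau,u}=\tau\bigl(u+\bm1_G-\bm1_{\{o\}}\bigr).
\]

\begin{lemma}\label{L_tight}
\begin{enumerate}
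\item Each $v_{\tau,u}$ is feasible and tight.
\item Each tight $v$ satisfies $v\le v_{\tau,u}$ for $\tau=-v(o)$ and some $u\in\Ucal$.
\item The zero function is maximal. For $\tau>0$, the function $v_{\tau,u}$ is maximal if and only if $u$ is maximal in $\Ucal$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): The function $v=v_{\tau,u}$ is Borel and takes values in $[-\tau,\tau]$. We have $\sigma\ge0$, with $\sigma=0$ on $G\cup\{z\}$ and $\sigma=\tau$ on $\Theta\setminus G$. The left-hand sides of \eqref{f3}--\eqref{f5} vanish. Condition \eqref{f2} holds for $\theta\notin G$ because $v\le\tau$. For $\theta\in G$ it asks that $\int v\,d\nu\le0$ for $\nu\in\Hcal$. If $\nu$ is nonatomic, this integral is zero, as $u$ has countable support. If $\nu$ is given by \eqref{eq_three}, the integral equals
\[
\frac{\tau\,(-k+ku(p)+u(q))}{2k+1},
\]
which is nonpositive by \eqref{eq_U}.

(ii): Tightness means that $v(z)=0$ and $v=\tau$ on $G$. By \eqref{f3}, $v\le0$ on $\Theta\setminus G$ and at all points $(y,t,n)$ with $t\in\Theta\setminus G$. By \eqref{f4}, $v\le0$ on the rest of $A$. It remains to consider $C$, where $v\le\tau$ by \eqref{f1}.

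If $\tau=0$, take $u=0$. Otherwise let $u=v^+/\tau$ on $C$. By \eqref{f2} and tightness, $\int v\,d\nu\le0$ for all $\nu\in\Hcal$. The Borel set $\{u>0\}$ must be countable, since otherwise it would carry a nonatomic distribution by (D3). Finally, suppose that $p\to q$. If $u(p)$ and $u(q)$ are both positive, integrating $v$ against \eqref{eq_three} gives the inequality in \eqref{eq_U}. If not, that inequality is automatic. Hence $u\in\Ucal$.

(iii): Let $w\ge v_{\tau,u}$ be feasible. Increasing a function decreases its $\sigma$, so $w$ is tight by \eqref{f1}. For $\theta\in G$ we then have $w(o)+w(\theta)=0$, while $w(o)\ge-\tau$ and $w(\theta)\ge\tau$. Since $G$ is nonempty, $w(o)=-\tau$. By (ii),
\[
v_{\tau,u}\le w\le v_{\tau,u'}\quad\text{for some }u'\in\Ucal.
\]
If $\tau=0$, this says $w=0$. If $\tau>0$ and $u$ is maximal, it gives $u'=u$ and $w=v_{\tau,u}$. Conversely, if $\tau>0$ and $u'$ strictly dominates $u$ in $\Ucal$, then $v_{\tau,u'}$ is feasible by (i) and strictly dominates $v_{\tau,u}$.
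\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_realize}]
We have seen that $\Pcal(\Phi)$ contains $K$ and that its e-variables are bounded by $3$ on $Z$.

Suppose every $a$ is solvable. A feasible function that is not tight has a maximal majorant by Lemma~\ref{L_slack}. A tight one lies below some $v_{\tau,u}$, where $u$ may be taken maximal by Theorem~\ref{T_poset}(i). Then $v_{\tau,u}$ is maximal by Lemma~\ref{L_tight}(iii). Thus $\Phi\in\MCC$.

Suppose instead that some $a$ is not solvable. Choose $p_0$ with $a(p_0)=a$ and $k(p_0)=1$. By Lemma~\ref{L_tight}(i),
\begin{equation}\label{eq_h0}
h_0=1+\bm1_{\{p_0\}}+\bm1_G-\bm1_{\{o\}}
\end{equation}
is an e-variable. We claim that
\begin{equation}\label{eq_noadm}
\text{no admissible e-variable $h$ has $h\ge2$ on $G\cup\{p_0\}$ and $h(z)\ge1$.}
\end{equation}
For such an $h$, condition \eqref{f1} shows that $v=h-1$ is tight with $\tau=1$. Since $v$ is maximal, Lemma~\ref{L_tight} gives $v=v_{1,u}$ for a maximal $u\in\Ucal$ with $u(p_0)=1$. This contradicts Theorem~\ref{T_poset}(ii). So \eqref{eq_noadm} holds, $h_0$ has no admissible majorant, and $\Phi\notin\MCC$.
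\end{proof}

\section{The complexity of the complete class property}\label{S_complexity}

Two things remain. We must check that the construction is effective, and we must bound the complexity of $\MCC$ from above.

\begin{proof}[Proof of Theorem~\ref{T_main}(i)]
There is a $\Sigma^1_1$ set $S^*\subset C^4$ such that
\[
r\in B\quad\Longleftrightarrow\quad\forall a\ \exists b\ \forall c\colon\ (r,a,b,c)\in S^*.
\]
Apply Sections~\ref{S_poset} and~\ref{S_realize} to the section of $S^*$ at $r$, and mark the resulting objects with a subscript $r$. By Theorem~\ref{T_realize}, it suffices to show that $\Phi_r$ can be computed from $r$, for a suitable choice of the sets in \eqref{eq_G}.

The set $\{(r,\xi)\colon\nu^\xi\in\Hcal_r\}$ is $\Sigma^1_1$. To see this, note that the masses of clopen sets under $\nu^\xi$ are computable from $\xi$. The measure $\nu^\xi$ is a nonatomic distribution on $C$ exactly when $\nu^\xi(\{o\})=0$ and the largest mass of a cylinder of length $l$ tends to zero as $l\to\infty$. This is an arithmetical condition. The other possibility is that there exist $p,q,k$ with $p\to_rq$ and $k=k(q)$ such that $\nu^\xi$ agrees with \eqref{eq_three} on all clopen sets. This condition is $\Sigma^1_1$ by \eqref{eq_arrow} and (D1).

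By (D2) we may therefore take $G_r$ to be the section at $r$ of a single $\Pi^0_2$ subset of $C\times\Theta$. Then $F_{r,j}=\bigcap_iF_{r,j,i}$, where the sets $F_{r,j,i}\subset\Theta$ are clopen, decrease in $i$, and can be computed from $(r,j,i)$.

Define $K_{r,i}$ like $K_r$, but with $F_{r,j,i}$ in place of $F_{r,j}$ in (K3). These sets are compact by Lemma~\ref{L_compact} and decrease in $i$. Their intersection is $K_r$, because a normalized measure in (K3) determines its indices $s$ and $j$. Hence, for every polynomial $g$,
\begin{equation}\label{eq_ce}
\max_{\kappa\in K_r}\int g\,d\kappa<0\quad\Longleftrightarrow\quad\max_{\kappa\in K_{r,i}}\int g\,d\kappa<0\text{ for some }i.
\end{equation}

The maximum on the right can be computed to any precision from $(r,i,g)$. Indeed, by \eqref{eq_tail}, discarding the measures with $j>N$ or $n>N$ changes it by at most $\|g'\|_\infty/N$. What remains is the maximum of finitely many computable real functions, each defined on a known finite union of points and copies of $C$. Such a maximum is computable.

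So there is a search that halts exactly when the right-hand side of \eqref{eq_ce} holds. Run these searches in parallel for all $g\in\Z[x]$, and print each $g$ whose search halts. The output is infinite, since it includes all negative integer constants. It is an enumeration $\Phi_r$ of the kind required in Lemma~\ref{L_hull}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T_main}(ii)]
Every $\bm\Pi^1_4$ subset of $C$ is a section of a $\Pi^1_4$ subset of $C\times C\cong C$, and computable maps are continuous. By part~(i), every such set is a continuous preimage of $\MCC$. In view of (D1), it follows that $\MCC$ is not $\bm\Sigma^1_4$.

To show that $\MCC$ is $\bm\Pi^1_4$, let $\Delta,R,R'$ be the coding of Borel sets in (D4). For $\gamma=(\gamma_n)\in C^\N$ put
\[
h_\gamma(x)=\sum_{n\in\N}\frac1n\bm1_R(\gamma_n,x),\qquad h'_\gamma(x)=\sum_{n\in\N}\frac1n\bm1_{R'}(\gamma_n,x).
\]
For $\gamma$ in the coanalytic set $\Delta^\N$, these two functions coincide and are Borel. Every Borel function $h\colon[0,1]\to[0,\infty]$ arises in this way: include the $n$th term at $x$ whenever the resulting partial sum does not exceed $h(x)$.

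For rational $s$, the conditions $h_\gamma(x)>s$ and $h'_\eta(x)\le s$ are analytic. Hence so is the condition $h_\gamma(x)>h'_\eta(x)$. By (D5), the sets
\[
\Bigl\{(\mu,\gamma)\colon\int h_\gamma\,d\mu>1\Bigr\}\qquad\text{and}\qquad\bigl\{(\mu,\gamma,\eta)\colon\mu(h_\gamma>h'_\eta)>0\bigr\}
\]
are analytic too. The relation $\mu\in\Pcal(\Phi)$ is closed. Therefore the following relations are coanalytic, jointly in $\Phi$ and the codes:
\begin{align*}
\mathrm{Ev}(\gamma)&\colon\quad\gamma\in\Delta^\N\text{ and $h_\gamma$ is an e-variable for }\Pcal(\Phi),\\
\gamma\preceq\eta&\colon\quad\mathrm{Ev}(\gamma),\ \mathrm{Ev}(\eta),\text{ and $h_\gamma\le h_\eta$ holds $\Pcal(\Phi)$-q.s.}
\end{align*}
Now $\Phi\in\MCC$ if and only if
\[
\forall\gamma\ \exists\eta\ \forall\eta'\colon\quad\mathrm{Ev}(\gamma)\ \Rightarrow\ \bigl[\gamma\preceq\eta\ \text{ and }\ (\eta\preceq\eta'\Rightarrow\eta'\preceq\eta)\bigr].
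\]
The part after the colon is a Boolean combination of coanalytic relations, so it is $\bm\Pi^1_2$. The innermost quantifier preserves this class, and the other two lead to $\bm\Pi^1_4$.
\end{proof}

\section{Admissible tests and optimal e-variables}\label{S_tests}

The examples are not specific to e-variables. A \emph{level-$\alpha$ test} for $\Pcal$ is a Borel function $\varphi$ with values in $[0,1]$ such that $\int\varphi\,d\mu\le\alpha$ for all $\mu\in\Pcal$. Tests can be ordered by q.s.\ domination, as in \citet{LRR}. They can also be ordered classically, by comparing their power at every distribution outside $\Pcal$.

\begin{corollary}\label{C_tests}
Let $\Pcal=\Pcal(\Phi)$ be any of the hypotheses constructed in Section~\ref{S_realize}, such as those in Corollary~\ref{C_examples}, and let $\alpha\in(0,1/3]$. Under either ordering, every level-$\alpha$ test is dominated by an admissible level-$\alpha$ test if and only if $\Phi\in\MCC$.
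\end{corollary}

\begin{proof}
All e-variables are bounded by $3$ on $Z$. So, after restriction to $Z$, the map $\varphi\mapsto\varphi/\alpha$ is an order isomorphism from level-$\alpha$ tests onto e-variables. This settles the first ordering.

For the second, note that $1/2\notin Z$. Hence $(1-\varepsilon)\delta_x+\varepsilon\delta_{1/2}\notin\Pcal$ for all $x\in[0,1]$ and $\varepsilon\in(0,1)$. Letting $\varepsilon\to0$ shows that domination in power is pointwise domination on $[0,1]$. A test can be raised to $1$ outside $Z$ without changing its level, so we are back in the first case.
\end{proof}

Next, given an alternative $\Qcal$, an e-variable is growth-rate optimal in the worst case (\emph{GROW}) if it maximizes $\inf_{Q\in\Qcal}\int\log h\,dQ$; see \citet{GHK}. When a minimal complete class exists, any GROW e-variable can be replaced by an admissible one. In general, ZFC does not decide whether this is possible.

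\begin{corollary}\label{C_grow}
There are a computable $\Phi\in\Z[x]^\N$ and a family $\Qcal$ of three-point distributions, computably indexed by a $\Pi^0_2$ set, with the following properties. A GROW e-variable for $\Pcal(\Phi)$ against $\Qcal$ exists. An admissible one exists if and only if some real number is not in $L$.
\end{corollary}

\begin{proof}
By (D6) there is a $\Sigma^1_1$ set $S_0\subset C^2$ such that $b\notin L$ exactly when $(b,c)\in S_0$ for all $c$. Take $S=C\times S_0$. Then every $a$ is solvable if some real is not in $L$, and no $a$ is solvable otherwise. Construct $\Phi$ as in Section~\ref{S_complexity}, fix a computable $p_0$ with $k(p_0)=1$, and let
\[
\Qcal=\bigl\{\tfrac13(\delta_{p_0}+\delta_\theta+\delta_z)\colon\theta\in G\bigr\}.
\]
Every e-variable satisfies $h\le2$ on $Y$ and $h(z)\le1$. So its objective value is at most $\frac23\log2$, with equality exactly when $h=2$ on $G\cup\{p_0\}$ and $h(z)=1$. In particular, the e-variable $h_0$ in \eqref{eq_h0} is GROW. If some real is not in $L$, then $h_0$ has an admissible majorant, which is GROW as well. Otherwise \eqref{eq_noadm} shows that no GROW e-variable is admissible.
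\end{proof}

\section{Summary and open problems}\label{S_summary}

Finitely many constraints always yield a minimal complete class. For countably many polynomial constraints on $[0,1]$, the existence of such a class of Borel e-variables is exactly as complicated as its definition, and it can depend on the axioms. Complete class theorems for infinitely many constraints must therefore use structure beyond convexity, compactness of the hypothesis, and boundedness of its e-variables.

Three questions remain. First, our hypotheses are designed to encode logical statements. Does a minimal complete class always exist for familiar infinite systems, such as fixed marginals combined with conditional moment restrictions? Second, the proof of Lemma~\ref{L_tight} uses that uncountable Borel sets carry nonatomic distributions, which fails for universally measurable sets. Our results make no claim about universally measurable e-variables, and it would be interesting to know whether independence persists for them. Third, the construction relies on inequalities that can be slack. Is Theorem~\ref{T_main} still true for hypotheses generated by moment \emph{equalities}?

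\appendix

\section{Some results from descriptive set theory}\label{S_dst}

A subset of a Polish space is \emph{analytic}, or $\bm\Sigma^1_1$, if it is the projection of a Borel set. The $\bm\Pi^1_n$ sets are the complements of $\bm\Sigma^1_n$ sets, and the $\bm\Sigma^1_{n+1}$ sets are the projections of $\bm\Pi^1_n$ sets. Sets in $\bm\Pi^1_1$ are called \emph{coanalytic}.

A subset of $C^k$ is \emph{arithmetical} if it is defined from a computable relation by quantifiers over $\N$. It is $\Pi^0_2$ if it has the form $\bigcap_j\bigcup_iU_{j,i}$ for a computable array of clopen sets. Starting from arithmetical sets instead of Borel sets, and projecting along $C$, one obtains the classes $\Sigma^1_n$ and $\Pi^1_n$. Facts (D1) and (D2) can be found in \citet{Kec} and \citet{Mos}.

\begin{itemize}
\item[(D1)] The classes $\Sigma^1_n,\Pi^1_n$ are closed under finite unions and intersections, quantifiers over $\N$, and computable preimages. The classes $\bm\Sigma^1_n,\bm\Pi^1_n$ are closed under countable unions and intersections and under Borel preimages. In both versions, the $\Sigma$ classes are closed under existential quantifiers over reals, the $\Pi$ classes are closed under universal ones, and both classes at level $n$ are contained in both classes at level $n+1$. Every $\bm\Pi^1_n$ subset of $C$ is a section of a $\Pi^1_n$ subset of $C\times C$, and some $\bm\Pi^1_n$ subset of $C$ is not $\bm\Sigma^1_n$.

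\item[(D2)] Every analytic subset of $C^k$ is the projection of a $G_\delta$ subset of $C^k\times C$. Every $\Sigma^1_1$ subset is the projection of a $\Pi^0_2$ set. This is Kleene's normal form, with $\N^\N$ identified with the binary sequences that contain infinitely many ones.

\item[(D3)] Every uncountable Borel subset of a Polish space contains a homeomorphic copy of $C$ \citep[13.6]{Kec}. It therefore carries a nonatomic probability measure.

\item[(D4)] There are a coanalytic $\Delta\subset C$, an analytic $R\subset C\times[0,1]$, and a coanalytic $R'\subset C\times[0,1]$ such that the sections of $R$ and $R'$ agree at every point of $\Delta$. These sections are exactly the Borel subsets of $[0,1]$ \citep[35.5]{Kec}.

\item[(D5)] If $W$ is Polish and $H\subset W\times[0,1]$ is analytic, with sections $H_w$, then the set of $(\mu,w,s)\in\Mcal_1([0,1])\times W\times\R$ with $\mu(H_w)>s$ is analytic \citep[29.26]{Kec}.

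\item[(D6)] The set $C\cap L$ is $\Sigma^1_2$ and has cardinality at most $\aleph_1$. If ZFC is consistent, then it is consistent with $V=L$ (G\"odel), and also with the failure of the continuum hypothesis (Cohen). See \citet[Chapters~13, 14 and~25]{Jech}.

\item[(D7)] If there is a measurable cardinal, then every analytic game on $\N$ is determined \citep{Mar}. If every such game is determined, then $0^\#$ exists \citep{Har}, which implies that ZFC is consistent.
\end{itemize}

\end{document}
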